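\documentclass{article}
\usepackage{amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\z}{\mathfrak{z}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\fd}{fd}
\DeclareMathOperator{\Hom}{Hom}
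\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}

\begin{document}

\title{Injectivity and flatness on complex Lie groups\\ and on real two-step nilpotent groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
By the Ehrenpreis--Malgrange theorem, the entire functions on $\C^{n}$ form an
injective module over $\C[\partial_{1},\dots,\partial_{n}]$. Let $G$ be a
connected complex Lie group and $\bA$ its algebra of left-invariant holomorphic
differential operators. We prove that the $\bA$-module $\cO(G)$ is injective if
and only if its dual is flat, and that this happens exactly when $G$ is solvable
and simply connected. More generally, on a contractible homogeneous space of a
connected complex Lie group, an invariant linear differential system with
holomorphic right-hand side has a global holomorphic solution as soon as it has a
formal solution at one point. As an application, let $\Omega$ be a nonempty convex
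open subset of a real, simply connected, nonabelian two-step nilpotent group whose
coadjoint orbits have maximal dimension $d+d$. Over the left-invariant operators,
$\cE(\Omega)$ and $\cD'(\Omega)$ have injective dimension $d$, whereas
$\cE'(\Omega)$ has flat dimension $d-1$.
\end{abstract}

\sloppy

\section{Introduction}

A space of functions is injective over a Noetherian ring of differential operators
when every system $Pu=f$ satisfying the algebraic compatibility conditions can be
solved in that space. For constant coefficients this holds for entire functions,
and for smooth functions and distributions on convex open sets
\cite{Ehrenpreis,Malgrange,Palamodov}. Bourl\`{e}s \cite{Bourles} compared the
injectivity of a locally convex module with the flatness of its dual over a
Noetherian domain which may be noncommutative. Under a closed range hypothesis, he
showed that the first property implies the second, and obtained a weak converse.
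His examples all have constant coefficients. The natural noncommutative substitute
is the algebra $\bA$ of left-invariant operators on a Lie group $G$. For real
groups, Lewy's operator \cite{Lewy} shows that injectivity fails already on the
Heisenberg group; there are, however, general existence theorems for a single
bi-invariant operator \cite{Duflo}.

We show that on a connected complex Lie group the only obstruction is the presence
of a circle subgroup: $\cO(G)$ is injective if and only if its dual $\cO'(G)$ is
flat, if and only if $G$ is solvable and simply connected
(Theorem~\ref{th-group}). This is deduced from a global existence theorem for all
invariant systems on contractible homogeneous spaces of complex Lie groups
(Theorem~\ref{th-main}). When $G$ is Stein, the injective dimension of $\cO(G)$
and the flat dimension of $\cO'(G)$ both equal the dimension of a maximal compact
subgroup (Theorem~\ref{th-stein}). We then use the complex result to measure
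Lewy's phenomenon on convex open subsets of real, simply connected, nonabelian
two-step nilpotent groups. There the two dimensions are determined by the
coadjoint orbits, and they differ by exactly one (Theorem~\ref{th-real}).

The closest earlier results known to us are the following. Pirkovskii
(\cite{Pirkovskii}, Theorem 8.3) proved that, for $G$ simply connected, $\cO'(G)$
is \emph{stably flat} over $\bA$ exactly when $G$ is solvable; see
\cite{Aristov} for the Arens--Michael envelope. Stable flatness comes down to the
exactness of one complex, the de Rham complex of $G$, whereas flatness and
injectivity involve all systems. On the algebraic side, the representative
functions of a solvable Lie algebra form an injective module
\cite{Donkin,Dahlberg}; this concerns right-hand sides which generate
finite-dimensional modules.

Our method is that of Riquier and Janet \cite{Riquier,Janet}: one prescribes the
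parametric derivatives and estimates the others by majorants. It classically gives
local solutions; see \cite{OberstPauer} for its Gr\"{o}bner basis form with
constant coefficients, and \cite{Persson} for global Goursat problems with
variable coefficients. The point here is that solvability of the group gives every
invariant system a triangular shape, for which the majorants converge on
arbitrarily large domains.

\section{Preliminaries}

\begin{notation}
In this section $\bA$ denotes a Noetherian $\C$-algebra. A \emph{Fr\'{e}chet
module} is a left $\bA$-module $F$ which is a Fr\'{e}chet space on which each
$a\in\bA$ acts continuously. Its dual $F'$ is a right module, with
$\langle \varphi a,u\rangle=\langle\varphi,au\rangle$. Injective and flat
dimensions are written $\id$ and $\fd$; they are always meant algebraically.
\end{notation}

We gather the published results which will be used.

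\begin{lemma}
\label{lem-known}
(i) The dimensions $\id F$ and $\fd E$ are determined by the groups
$\Ext^{j}_{\bA}(M,F)$ and $\Tor_{j}^{\bA}(E,M)$ with $M$ finitely generated. In
particular, $F$ is injective if and only if, for every exact sequence
\begin{equation}
\bA^{1\times k_{1}}\overset{\bullet P_{1}}{\longrightarrow}\bA^{1\times k_{2}}
\overset{\bullet P_{2}}{\longrightarrow}\bA^{1\times k_{3}},  \label{seq}
\end{equation}
each $f\in F^{k_{2}}$ with $P_{1}f=0$ belongs to $P_{2}F^{k_{3}}$.\newline
(ii) A continuous linear map $T$ between Fr\'{e}chet spaces has a closed image if
and only if ${}^{t}T$ has a weakly closed image, and then $\im{}^{t}T$ is the
polar $(\ker T)^{0}$ (\cite{Bourbaki}, \S IV.4).\newline
(iii) If $\Omega\subset\R^{n}$ is open and convex, $\cE(\Omega)$ and
$\cD'(\Omega)$ are injective over $\C[\partial_{1},\dots,\partial_{n}]$. For any
matrix $P$ over this ring, the exponential-polynomial solutions of $Pu=0$ are
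dense in the space of smooth solutions on $\Omega$
\cite{Malgrange,Palamodov}.\newline
(iv) Over a field of characteristic zero, the Weyl algebra with $2k$ generators
has global dimension $k$ \cite{Roos}.\newline
(v) In a connected Lie group $G$, every compact subgroup lies in a maximal one;
the maximal ones are connected, conjugate, and deformation retracts of $G$. A
simply connected complex Lie group is a semidirect product $R\rtimes S$ of its
radical and a semisimple group, both simply connected, and a compact real form of
$S$ is maximal compact in $S$. Connected Lie subgroups of a simply connected
solvable Lie group are closed and simply connected \cite{Hochschild}.
\end{lemma}

The next lemma is the argument of (\cite{Bourles}, Theorem 11), applied in every
degree.

\begin{lemma}
\label{lem-gap}
For a nonzero Fr\'{e}chet module $F$, one has $\fd F'\leq\id F\leq\fd F'+1$.
\end{lemma}

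\begin{proof}
Resolve a finitely generated module $M$ by free modules of finite rank. Applying
$\Hom_{\bA}(-,F)$ gives a complex of Fr\'{e}chet spaces, with differentials
$d^{j}$, which computes $\Ext^{j}_{\bA}(M,F)$. Its transpose computes
$\Tor_{j}^{\bA}(F',M)$.

If $\Ext^{j}$ and $\Ext^{j+1}$ vanish, then $\im d^{j}$ is closed and
$\im{}^{t}d^{j}=(\ker d^{j})^{0}=(\im d^{j-1})^{0}=\ker{}^{t}d^{j-1}$, so that
$\Tor_{j}=0$. If $\Tor_{j}=0$, then $\im d^{j-1}$ is dense in $\ker d^{j}$. If
also $\Tor_{j-1}=0$, then $\im{}^{t}d^{j-1}$ is weakly closed, hence
$\im d^{j-1}$ is closed and $\Ext^{j}=0$.
\end{proof}

We shall also need a form of the fibrewise criterion for flatness.

\begin{lemma}
\label{lem-fibre}
Let $\bC$ be a central Noetherian subring of $\bA$ and $E$ a right $\bA$-module,
with $\bA$ and $E$ flat over $\bC$. Suppose that, for the residue field $\kappa$
of every prime ideal of $\bC$, the module $E_{\kappa}=E\otimes_{\bC}\kappa$ has
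flat dimension at most $d$ over $\bA_{\kappa}=\bA\otimes_{\bC}\kappa$. Then
$\fd_{\bA}E\leq d$.
\end{lemma}

\begin{proof}
Call a left module $M$ good if $\Tor_{j}^{\bA}(E,M)=0$ for all $j>d$. Good modules
are stable under extensions, directed unions, and kernels of surjections between
them. If some module is not good, choose an ideal $\mathfrak{q}$ of $\bC$ maximal
among those which annihilate such a module $M$. It is prime: if
$ab\in\mathfrak{q}$ and $a,b\notin\mathfrak{q}$, then $aM$ and $M/aM$ would be
good. Let $\kappa$ be its residue field. A free resolution of $E$ remains exact
after $\otimes_{\bC}\kappa$, so
$\Tor_{j}^{\bA}(E,M_{\kappa})=\Tor_{j}^{\bA_{\kappa}}(E_{\kappa},M_{\kappa})$ and
$M_{\kappa}$ is good. The kernel and cokernel of $M\rightarrow M_{\kappa}$ are
directed unions of submodules annihilated by ideals strictly larger than
$\mathfrak{q}$, so they are good. Hence the image of this map is good, and so is
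$M$, a contradiction.
\end{proof}

\section{Formal vs.\ global solutions}

\begin{notation}
For distinct $\alpha,\beta\in\N^{n}$, let $j(\alpha,\beta)$ be the largest index
$j$ with $\alpha_{j}\neq\beta_{j}$. On $\N^{n}\times\{1,\dots,k\}$ we write
$(\beta,\nu)\prec(\alpha,\mu)$ in each of the following cases:\newline
(a) $|\beta|<|\alpha|$;\newline
(b) $|\beta|=|\alpha|$, $\beta\neq\alpha$, and $\beta_{j}>\alpha_{j}$ for
$j=j(\alpha,\beta)$;\newline
(c) $\beta=\alpha$ and $\nu<\mu$.
\end{notation}

This is the degree reverse lexicographic order. It is a well-ordering, compatible
with translation by $\N^{n}$.

\begin{definition}
\label{def-tri}
An operator with entire coefficients, acting on $u=(u_{1},\dots,u_{k})$ by
\[
Lu=\partial^{\alpha}u_{\mu}+\sum_{(\beta,\nu)\prec(\alpha,\mu)}
c_{\beta\nu}(x)\,\partial^{\beta}u_{\nu},
\]
is \emph{triangular}, with leading exponent $(\alpha,\mu)$, if $c_{\beta\nu}$ is
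constant in case (c), and depends only on the $x_{i}$ with $i<j(\alpha,\beta)$ in
case (b). Nothing is required in case (a).
\end{definition}

\begin{lemma}
\label{lem-conv}
Let $L_{1},\dots,L_{m}$ be triangular, with leading exponents
$(\alpha^{i},\mu_{i})$, and put
$\Delta=\bigcup_{i}(\alpha^{i}+\N^{n})\times\{\mu_{i}\}$. Let
$u\in\C[[x]]^{k}$. Suppose that each $L_{i}u$ is entire, and that there is
$h\in\cO(\C^{n})^{k}$ with
$\partial^{\gamma}u_{\mu}(0)=\partial^{\gamma}h_{\mu}(0)$ for all
$(\gamma,\mu)\notin\Delta$. Then $u$ is entire.
\end{lemma}

\begin{proof}
(1) \emph{Norms.} For $r\in(0,\infty)^{n}$ and $v\in\C[[x]]$, put
\[
[v]_{s}=\max_{|\gamma|=s}\frac{|\partial^{\gamma}v(0)|\,r^{\gamma}}{s!},
\qquad \|v\|_{r}=\sum_{s\geq0}[v]_{s},
\]
and $[v]_{s}=0$ for $s<0$. If $v$ is entire, then $\|v\|_{r}<\infty$ by Cauchy's
inequalities, since $\gamma!\leq|\gamma|!$. If $\|v\|_{r}<\infty$, the multinomial
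formula shows that $v$ converges for $\sum|x_{i}|/r_{i}<1$. If $v$ depends only on
$x_{1},\dots,x_{j-1}$, then $\|v\|_{r}$ depends only on $r_{1},\dots,r_{j-1}$.

Leibniz's rule and the identity
$\sum_{|\delta|=t}\binom{\gamma}{\delta}=\binom{|\gamma|}{t}$ give
$[cv]_{s}\leq\sum_{t=0}^{s}[c]_{t}[v]_{s-t}$. Moreover
$[\partial^{\beta}v]_{s}\leq r^{-\beta}\frac{(s+|\beta|)!}{s!}[v]_{s+|\beta|}$,
and the quotient of factorials is nondecreasing in $s$. Therefore
\begin{equation}
[c\,\partial^{\beta}v]_{s}\leq r^{-\beta}\,\frac{(s+|\beta|)!}{s!}
\sum_{t=0}^{s}[c]_{t}\,[v]_{s-t+|\beta|}.  \label{prod}
\end{equation}

(2) \emph{Choice of the weights.} Let $\tau$ run through the finitely many
non-leading terms $c\,\partial^{\beta}u_{\nu}$ of all the $L_{i}$, and let
$(\alpha,\mu)$ denote the leading exponent of the operator containing $\tau$. For
$\theta>0$ put
\[
w_{\tau}=\theta^{\mu-\nu}\,r^{\alpha-\beta}\,\|c\|_{r}.
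\]
For a term of type (c), $w_{\tau}=\theta^{\mu-\nu}|c|$ with $\mu>\nu$. Fix
$\theta$ so small that these numbers have sum at most $1/4$.

For a term of type (b) with $j(\alpha,\beta)=j$, the number $w_{\tau}$ is a
negative power of $r_{j}$ multiplied by a finite function of
$r_{1},\dots,r_{j-1}$. In particular it does not depend on
$r_{j+1},\dots,r_{n}$. Given any $\rho>0$, we can thus choose successively
$r_{1},\dots,r_{n}\geq\rho$ so that the $w_{\tau}$ of type (b) have sum at most
$1/4$. Finally, choose an integer $s_{0}\geq1$ such that the $w_{\tau}$ of type
(a) have sum at most $s_{0}/4$.

(3) \emph{The estimate.} Put $M_{s}=\max_{\mu}\theta^{\mu}[u_{\mu}]_{s}$. Let
$|\gamma|=s\geq1$. If $(\gamma,\mu)\notin\Delta$, then
$|\partial^{\gamma}u_{\mu}(0)|r^{\gamma}/s!\leq[h_{\mu}]_{s}$. Otherwise
$\gamma\in\alpha+\N^{n}$, where $(\alpha,\mu)$ is the leading exponent of some
$L_{i}$, and
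\[
\frac{|\partial^{\gamma}u_{\mu}(0)|\,r^{\gamma}}{s!}\leq
r^{\alpha}\,\frac{(s-|\alpha|)!}{s!}\,[\partial^{\alpha}u_{\mu}]_{s-|\alpha|}.
\]
Replace $\partial^{\alpha}u_{\mu}$ by $L_{i}u$ minus the non-leading terms, and
apply (\ref{prod}). The factorials combine into $(s-|\alpha|+|\beta|)!/s!$. This
equals $1$ for types (b) and (c), and is at most $1/s$ for type (a). Calling this
bound $\varepsilon_{\tau}(s)$, we obtain
\[
M_{s}\leq F_{s}+\sum_{\tau}\varepsilon_{\tau}(s)\,\theta^{\mu-\nu}r^{\alpha-\beta}
\sum_{t\geq0}[c]_{t}\,M_{s-t-|\alpha|+|\beta|},
\]
where
$F_{s}=\sum_{\mu}\theta^{\mu}[h_{\mu}]_{s}
+\sum_{i}\theta^{\mu_{i}}r^{\alpha^{i}}[L_{i}u]_{s-|\alpha^{i}|}$
is summable. All indices of $M$ on the right are at most $s$. Summation over
$s_{0}\leq s\leq s_{1}$ gives
\[
\sum_{s\leq s_{1}}M_{s}\leq\sum_{s<s_{0}}M_{s}+\sum_{s}F_{s}
+\frac{3}{4}\sum_{s\leq s_{1}}M_{s}.
\]
Hence $\sum_{s}M_{s}<\infty$, and $u$ converges for $\sum|x_{i}|<\rho$. The series
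$u$ does not depend on $\rho$, which is arbitrary.
\end{proof}

\begin{notation}
Until the end of the proof of Theorem~\ref{th-main}, a connected complex Lie group
$G$ acts holomorphically and transitively on a contractible complex manifold $X$
of dimension $n$, and $o$ is a point of $X$.
\end{notation}

\begin{lemma}
\label{lem-coord}
There is a holomorphic map $\sigma:\C^{n}\rightarrow G$, with $\sigma(0)=e$, such
that $x\mapsto\sigma(x)o$ is a biholomorphism from $\C^{n}$ onto $X$, and such
that in these coordinates the functions
\[
a_{ij}(x)=\frac{\partial(\sigma(x)y)_{j}}{\partial y_{i}}\Big|_{y=0}
\]
have the following properties: $a_{ij}=0$ for $j<i$; $a_{ij}$ depends only on
$x_{1},\dots,x_{j-1}$; and $a_{jj}$ has no zero.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem-known}(v). Passing to the universal cover, suppose that
$G=R\rtimes S$. Since $X$ is contractible, the stabilizer $H$ of $o$ is connected
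and $H\subset G$ is a homotopy equivalence. Take maximal compact subgroups
$K_{H}\subset K$ of $H$ and $G$. They are homotopy equivalent closed connected
manifolds, so they have the same dimension and coincide. A compact real form of
$S$ is conjugate to a subgroup of $K$, so it fixes a point of $X$. Stabilizers
being complex subgroups, $S$ fixes that point, and $R$ is transitive. We may
therefore suppose that $G$ is solvable and simply connected; $H$ is again
connected.

By Lie's theorem there are ideals
$\g=\mathfrak{n}_{0}\supset\mathfrak{n}_{1}\supset\dots\supset0$ with
one-dimensional successive quotients. Let $N_{i}$ be the corresponding connected
normal subgroups, and let $i_{1}<\dots<i_{n}$ be the indices $i$ for which
$\mathfrak{n}_{i}+\h\neq\mathfrak{n}_{i-1}+\h$. Choose
$Y_{j}\in\mathfrak{n}_{i_{j}-1}\setminus\mathfrak{n}_{i_{j}}$ and put
\[
\sigma(x)=\exp(x_{n}Y_{n})\cdots\exp(x_{1}Y_{1}),\qquad
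H_{j}=N_{i_{j}}H,\qquad H_{0}=G.
\]
The groups $H_{j}$ are connected, closed and simply connected, with $H_{n}=H$ and
$H_{j-1}=N_{i_{j}-1}H$.

The normal subgroup $N_{i_{j}}$ acts trivially on $G/H_{j}$, and it contains
$\exp(\C Y_{l})$ for $l>j$. The fibres of $G/H_{j}\rightarrow G/H_{j-1}$ are the
orbits of $N_{i_{j}-1}$, hence those of $\exp(\C Y_{j})$. They are isomorphic to
$H_{j-1}/H_{j}$, which is one-dimensional and simply connected, so $\C$ acts
freely on them. By induction, $(x_{1},\dots,x_{j})\mapsto\sigma(x)H_{j}$ is a
holomorphic bijection from $\C^{j}$ onto $G/H_{j}$, hence a biholomorphism. In
these coordinates, $\exp(tY_{j})$ acts on $G/H_{j}$ by adding $t$ to the last one.
It follows that
\[
(\sigma(x)y)_{j}=x_{j}+\psi_{j}(x_{1},\dots,x_{j-1};y_{1},\dots,y_{j})
\]
with $\psi_{j}$ entire. This proves the first two properties. The third holds
because $(a_{ij}(x))$ is triangular and invertible.
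\end{proof}

Let $V$ be a $G$-equivariant holomorphic vector bundle of rank $k$ on $X$, and
$\cO(V)$ its Fr\'{e}chet space of global sections. We trivialize $V$ by the maps
$\sigma(x):V_{o}\rightarrow V_{x}$ and a basis of $V_{o}$. Let $\cJ(V)$ be the
space of finite sums
\[
p:u\longmapsto\sum p_{\gamma\nu}\,\partial^{\gamma}u_{\nu}(0)
\qquad(p_{\gamma\nu}\in\C).
\]
Its algebraic dual is the space $\C[[x]]^{k}$ of formal sections at $o$. The
leading exponent of $p\neq0$ is the largest $(\gamma,\nu)$ with
$p_{\gamma\nu}\neq0$. We transport $p$ to every point by setting
\[
(\widetilde{p}\,u)(x)=p\big(\sigma(x)^{-1}\cdot u\big)\qquad(u\in\cO(V)).
\]
In the trivialization, $(\sigma(x)^{-1}\cdot u)(y)=B(x,y)\,u(\sigma(x)y)$, where
$B$ is an entire matrix and $B(x,0)=I$. So if $p$ has order $m$, then
$\widetilde{p}$ is a differential operator of order $m$ with entire coefficients,
and the $\nu$-th component of its principal symbol is
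\begin{equation}
\sum_{|\gamma|=m}p_{\gamma\nu}\,\eta^{\gamma},\qquad\text{where}\quad
\eta_{i}=\sum_{l\geq i}a_{il}(x)\,\xi_{l}.  \label{symbol}
\end{equation}
At $x=0$ one has $\eta=\xi$.

\begin{lemma}
\label{lem-tri}
Let $p\in\cJ(V)$ have leading exponent $(\alpha,\mu)$, with $p_{\alpha\mu}=1$, and
put $a^{\alpha}=\prod_{i}a_{ii}^{\alpha_{i}}$. Then
$(a^{\alpha})^{-1}\widetilde{p}$ is triangular, with leading exponent
$(\alpha,\mu)$.
\end{lemma}

\begin{proof}
Let $|\gamma|=|\alpha|$ and $p_{\gamma\nu}\neq0$. Put $j'=j(\alpha,\gamma)$, or
$j'=0$ if $\gamma=\alpha$. A term $c(x)\xi^{\beta}$ in the expansion of
$\eta^{\gamma}$ is obtained by choosing a summand $a_{il}\xi_{l}$ in each factor
$\eta_{i}$. Let $j''$ be the largest $l$ occurring in a choice with $l>i$, or
$j''=0$ if there is no such choice. Then $\beta_{i}=\gamma_{i}$ for $i>j''$, and
$\beta_{j''}>\gamma_{j''}$ if $j''>0$. Put $j=\max(j',j'')$.

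If $j=0$, then $\beta=\alpha$, $c=a^{\alpha}$ and $\nu\leq\mu$. This gives the
leading term and the terms of type (c).

If $j>0$, then $\beta_{i}=\gamma_{i}=\alpha_{i}$ for $i>j$, and
$\beta_{j}\geq\gamma_{j}\geq\alpha_{j}$ with at least one strict inequality. So
the term is of type (b), and $j(\alpha,\beta)=j$. Its coefficient $c$ is
$\prod_{i>j}a_{ii}^{\alpha_{i}}$ times a product of functions $a_{il}$ with
$l\leq j$. By Lemma~\ref{lem-coord}, $c/a^{\alpha}$ is entire and depends only on
$x_{1},\dots,x_{j-1}$.
\end{proof}

\begin{theorem}
\label{th-main}
Let a connected complex Lie group $G$ act holomorphically and transitively on a
contractible complex manifold $X$, and let $o\in X$. Let
$P:\cO(V)\rightarrow\cO(W)$ be a $G$-invariant linear holomorphic differential
operator between equivariant holomorphic vector bundles.\newline
(1) If $f\in\cO(W)$ and $Pu=f$ has a formal solution $\widehat{u}$ at $o$, then it
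has a solution $u\in\cO(V)$. One can make $u$ agree with $\widehat{u}$ to any
prescribed finite order.\newline
(2) The image of $P$ is closed, and there is a continuous linear map
$T:\im P\rightarrow\cO(V)$ with $PTf=f$.
\end{theorem}

\begin{proof}
(1) Let $N=\{q\circ P:q\in\cJ(W)\}\subset\cJ(V)$, and let $\Delta$ be the set of
leading exponents of the nonzero elements of $N$. Let $N^{c}$ be the span of the
functionals $u\mapsto\partial^{\gamma}u_{\nu}(0)$ with $(\gamma,\nu)\notin\Delta$.
Successive elimination of leading terms gives
\begin{equation}
\cJ(V)=N\oplus N^{c},  \label{split}
\end{equation}
and the two projections do not increase the order.

If $p=q\circ P$, the invariance of $P$ gives
$\widetilde{p}=\widetilde{q}\circ P$. This is an identity of differential
operators, so it also holds on formal sections. In particular the functional
$u\mapsto\partial^{\delta}(\widetilde{p}u)(0)$ belongs to $N$. By (\ref{symbol})
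its leading exponent is that of $p$ translated by $\delta$. Thus $\Delta$ is
stable under translation by $\N^{n}$. By Dickson's lemma, it is generated by the
leading exponents of finitely many elements $p_{i}=q_{i}\circ P$, which we take
with leading coefficient $1$.

Let $h\in\cO(V)$. By (\ref{split}) there is a unique formal section $u$ which, as
a linear form on $\cJ(V)$, agrees with $\widehat{u}$ on $N$ and with $h$ on
$N^{c}$. The first condition says that $Pu=f$. Hence the series
$\widetilde{p_{i}}u=\widetilde{q_{i}}f$ are entire, and Lemmas~\ref{lem-tri}
and~\ref{lem-conv} show that $u$ is entire. If $h$ is the Taylor polynomial of
$\widehat{u}$ of degree $m$, then $u-\widehat{u}$ vanishes on all elements of
$\cJ(V)$ of order at most $m$.

(2) A formal solution exists if and only if $q\circ P\mapsto q(f)$ is a
well-defined linear form on $N$, that is, $q(f)=0$ whenever $q\circ P=0$. By (1),
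these closed conditions define $\im P$. Let $Tf$ be the solution obtained with
$h=0$. By (\ref{split}), each Taylor coefficient of $Tf$ has the form $q(f)$, with
$q\in\cJ(W)$ independent of $f$. So $T$ is linear and has a closed graph, hence is
continuous.
\end{proof}

\begin{remark}
Contractibility is necessary for Theorem~\ref{th-main}(1) when $X=G/H$ is Stein
and $H$ is connected. Indeed, applied to the holomorphic de Rham complex, (1)
gives $H^{j}(X,\C)=0$ for $j>0$. Now $X$ is homotopy equivalent to the quotient
$K/K_{H}$ of maximal compact subgroups. This closed orientable manifold must then
be a point.
\end{remark}

\section{Injectivity vs.\ flatness on complex groups}

\begin{notation}
In this section $G$ is a connected complex Lie group with Lie algebra $\g$, and
$\bA=U(\g)$. This Noetherian domain acts on $\cO(G)$ by left-invariant operators.
The dual $\cO'(G)$ is the space of analytic functionals on $G$.
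\end{notation}

\begin{theorem}
\label{th-group}
The following conditions are equivalent:\newline
(i) $G$ is solvable and simply connected;\newline
(ii) $\cO(G)$ is an injective $\bA$-module;\newline
(iii) $\cO'(G)$ is a flat $\bA$-module;\newline
(iv) every nonzero element of $\bA$ is surjective on $\cO(G)$.\newline
When they hold, $\cO(G)$ is a cogenerator and $\cO'(G)$ is faithfully flat.
\end{theorem}

\begin{proof}
Assume (i). Then $G$ is contractible and acts on itself by left translations, so
Theorem~\ref{th-main} applies to every matrix over $\bA$. By the
Poincar\'{e}--Birkhoff--Witt theorem, $u\mapsto(a\mapsto(au)(e))$ identifies the
module of formal series at $e$ with $\Hom_{\C}(\bA,\C)$. This module is an
injective cogenerator, because
$\Hom_{\bA}(M,\Hom_{\C}(\bA,\C))=\Hom_{\C}(M,\C)$. So if (\ref{seq}) is exact and
$f\in\cO(G)^{k_{2}}$ satisfies $P_{1}f=0$, the system $P_{2}u=f$ has a formal
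solution, hence a global one. This proves (ii).

Likewise, a proper left ideal $I$ annihilates a nonzero formal series. As $I$ is
finitely generated, Theorem~\ref{th-main}(1) shows that it annihilates a nonzero
$u\in\cO(G)$. Thus the injective module $\cO(G)$ is a cogenerator. Moreover
$\cO'(G)I$ is orthogonal to $u$, so $\cO'(G)\otimes_{\bA}\bA/I\neq0$; together
with (iii) this gives faithful flatness.

Condition (ii) implies (iii) by Lemma~\ref{lem-gap}, and it implies (iv) because
$\bA$ is a domain.

If (i) fails, Lemma~\ref{lem-known}(v) shows that $G$ has a nontrivial connected
compact subgroup. So there is $Y\in\g$, $Y\neq0$, with $\exp Y=e$. The functional
$\varphi(u)=\int_{0}^{1}u(\exp tY)\,dt$ satisfies $\varphi Y=0$ and
$\varphi(1)=1$. Hence $\cO'(G)$ has torsion and $Yu=1$ has no solution, so that
(iii) and (iv) fail.
\end{proof}

\begin{example}
Let $G$ be the complex Heisenberg group, with left-invariant fields
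$\partial_{x_{i}}$, $\partial_{y_{i}}+x_{i}\partial_{z}$ $(1\leq i\leq n)$ and
$Z=\partial_{z}$. The quotient $\bA/(Z-1)$ is the Weyl algebra
$\C\langle t_{1},\dots,t_{n},\partial_{t_{1}},\dots,\partial_{t_{n}}\rangle$. In an
injective cogenerator, the elements annihilated by a two-sided ideal form an
injective cogenerator over the quotient ring. Here they are the functions
$e^{z}v(x,y)$. Therefore $\cO(\C^{2n})$, with $t_{i}$ acting as
$x_{i}+\partial_{y_{i}}$ and $\partial_{t_{i}}$ as $\partial_{x_{i}}$, is an
injective cogenerator over the Weyl algebra, for every $n$.
\end{example}

\begin{theorem}
\label{th-stein}
If $G$ is Stein and $K$ is a maximal compact subgroup of $G$, then
\[
\id_{\bA}\cO(G)=\fd_{\bA}\cO'(G)=\dim_{\R}K.
\]
\end{theorem}

\begin{proof}
The standard complex computing $\Ext^{j}_{\bA}(\C,\cO(G))$ is the holomorphic de
Rham complex. As $G$ is Stein, its cohomology is $H^{j}(G,\C)=H^{j}(K,\C)$. These
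spaces are finite-dimensional, so the differentials have closed images, and
$\Tor_{j}^{\bA}(\cO'(G),\C)$ is dual to $H^{j}(K,\C)$. Hence
$\fd\cO'(G)\geq\dim K$. By Lemma~\ref{lem-gap}, it remains to show that
$\id\cO(G)\leq\dim K$.

Let $\widetilde{G}=R\rtimes S$ be the universal cover, and $\mathfrak{r}$ the Lie
algebra of $R$. The map $(s,r)\mapsto sr$ identifies $\cO(\widetilde{G})$ with
$\cO(S,\cO(R))$, where $\mathfrak{r}$ acts on the values. By
Theorem~\ref{th-group} for $R$, and composition with the continuous solution
operators of Theorem~\ref{th-main}(2), this module is injective over
$U(\mathfrak{r})$. The Hochschild--Serre spectral sequence then gives
\[
\Ext^{j}_{\bA}(M,\cO(\widetilde{G}))=
H^{j}\big(\g/\mathfrak{r},\Hom_{U(\mathfrak{r})}(M,\cO(\widetilde{G}))\big),
\]
so that $\id\cO(\widetilde{G})\leq\dim_{\C}S$.

Write $G=\widetilde{G}/\Gamma$, where
$\Gamma\cong\pi_{1}(K)\cong\Gamma_{0}\times\mathbb{Z}^{b}$ with $\Gamma_{0}$
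finite, and put $G_{1}=\widetilde{G}/\Gamma_{0}$. The module $\cO(G_{1})$ is a
direct summand of $\cO(\widetilde{G})$. Both $G$ and its covering $G_{1}$ are
Stein, so the Cartan--Leray spectral sequence gives
$H^{j}(\mathbb{Z}^{b},\cO(G_{1}))=H^{j}(G,\cO)=0$ for $j>0$. The Koszul complex of
$\mathbb{Z}^{b}$ is therefore a right resolution of the $\bA$-module $\cO(G)$, of
length $b$, by finite sums of copies of $\cO(G_{1})$. Hence
$\id\cO(G)\leq b+\dim_{\C}S$.

Finally, the universal cover of $K$ is $\R^{b}\times K_{1}$ with $K_{1}$ compact.
The group $K_{1}$ is homotopy equivalent to $\widetilde{G}$, hence to a compact
real form of $S$. So $\dim K=b+\dim_{\C}S$.
\end{proof}

\section{Injectivity vs.\ flatness on real two-step groups}

\begin{notation}
In this section $G$ is a real, simply connected, nonabelian Lie group such that
$\z=[\g,\g]$ is central, and $\bA=U(\g_{\C})$. We identify $G$ with $\g$, the
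product being $x+y+\frac{1}{2}[x,y]$; convexity refers to this identification. We
denote by $2d$ the largest rank of the forms $\lambda([\cdot,\cdot])$,
$\lambda\in\z^{\ast}$. It is the maximal dimension of the coadjoint orbits, and
$d\geq1$.
\end{notation}

Choose a complement $\mathfrak{v}$ of $\z$, with basis $(e_{i})$ and coordinates
$x_{i}$. An element $Y\in\g_{\C}$ acts as the vector field
\begin{equation}
\partial_{Y}+\frac{1}{2}\sum_{i}x_{i}\,\partial_{[e_{i},Y]}.  \label{field}
\end{equation}
Let $\bS$ be the algebra of constant coefficient operators on $\g$, and $\bB$ the
algebra generated by $\bS$ and the $x_{i}$. Then $\bB$ contains both $\bA$ and
$\bS$.

\begin{lemma}
\label{lem-upper}
(1) If a right $\bB$-module $E$ is flat over $\bS$, then
$\fd_{\bA}E\leq d$.\newline
(2) If a left $\bB$-module $F$ is injective over $\bS$, then $\id_{\bA}F\leq d$.
\end{lemma}

\begin{proof}
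(1) The polynomial ring $\bC=U(\z_{\C})$ is central in $\bB$, and $\bA$ and $\bS$
are free over it. In particular $E$ is flat over $\bC$. By Lemma~\ref{lem-fibre},
it suffices to bound the flat dimension of $E_{\kappa}$ over $\bA_{\kappa}$ for
each residue field $\kappa$ of $\bC$.

The bracket induces an alternating form $\omega$ on
$\mathfrak{v}\otimes_{\R}\kappa$. Its rank $2k$ is at most $2d$: the minors of
size greater than $2d$ are polynomials vanishing on $\z^{\ast}$, so they are zero
in $\bC$. The algebra $\bA_{\kappa}$ is generated by
$\mathfrak{v}\otimes_{\R}\kappa$, with relations $vw-wv=\omega(v,w)$. It is thus a
Weyl algebra with $2k$ generators over the polynomial $\kappa$-algebra $\bC_{1}$
generated by $\ker\omega$.

For $v\in\ker\omega$, formula (\ref{field}) gives
$v=\partial_{v}+\frac{1}{2}\sum_{i}x_{i}\,\omega(e_{i},v)=\partial_{v}$ in
$\bB_{\kappa}$. So $\bC_{1}$ is also a subring of $\bS_{\kappa}$, over which
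$\bS_{\kappa}$ is free. As $E_{\kappa}$ is flat over $\bS_{\kappa}$, it is flat
over $\bC_{1}$. We apply Lemma~\ref{lem-fibre} again, now to
$\bC_{1}\subset\bA_{\kappa}$. The fibres of $\bA_{\kappa}$ have global dimension
$k$ by Lemma~\ref{lem-known}(iv). Hence $\fd E_{\kappa}\leq k\leq d$.

(2) Let $F^{\ast}=\Hom_{\C}(F,\C)$. Over a Noetherian $\C$-algebra,
$\Tor_{j}(F^{\ast},M)=\Ext^{j}(M,F)^{\ast}$ for $M$ finitely generated. So
$\fd F^{\ast}=\id F$, both over $\bS$ and over $\bA$, and (1) applies to
$F^{\ast}$.
\end{proof}

The lower bound comes from the known failure of the Poincar\'{e} lemma for the
tangential Cauchy--Riemann complex \cite{Lewy,AFN}. We include the proof, which
follows H\"{o}rmander's method (\cite{Hormander}, Chapter VI).

\begin{lemma}
\label{lem-lower}
Let $\Omega\subset G$ be open, convex and nonempty, and let $F$ be $\cE(\Omega)$
or $\cD'(\Omega)$. Then $\id_{\bA}F\geq d$.
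\end{lemma}

\begin{proof}
Left translations are affine, so we may suppose that $0\in\Omega$. Choose
$\lambda\in\z^{\ast}$ with $\lambda([\cdot,\cdot])$ of rank $2d$, and put
$\z_{0}=\ker\lambda$. The group $G_{0}=G/\z_{0}$ is the product of a Heisenberg
group and a vector group. It has linear coordinates
$y=(z,t,s)\in\C^{d}\times\R\times\R^{l}$ in which the commuting fields
\[
L_{j}=\partial/\partial\overline{z}_{j}-iz_{j}\,\partial/\partial t
\qquad(1\leq j\leq d)
\]
are left-invariant. Let $\h\subset\g_{\C}$ be the inverse image of their span. By
Lemma~\ref{lem-known}(iii), $H^{j}(\z_{0},F)=0$ for $j>0$. Since $\Omega$ is
convex, $F_{0}=H^{0}(\z_{0},F)$ is $\cE(\Omega_{0})$ or $\cD'(\Omega_{0})$, where
$\Omega_{0}$ is the image of $\Omega$ in $G_{0}$. Shapiro's lemma and the
Hochschild--Serre spectral sequence give
\[
\Ext^{d}_{\bA}(\bA/\bA\h,F)=H^{d}(\h,F)=F_{0}\Big/\sum_{j}L_{j}F_{0}.
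\]

Suppose that this space is zero. Let $B\subset\Omega_{0}$ be a closed ball with
centre $0$ and radius at most $1/2$, and $\cD_{B}$ the space of test functions
supported in $B$. Every $f\in\cD_{B}$ can be written $\sum L_{j}u_{j}$, and then
$\int fv=-\sum\langle u_{j},L_{j}v\rangle$. So $(f,v)\mapsto\int fv$ is separately
continuous on $\cD_{B}\times\cD_{B}$, when the first factor has its Fr\'{e}chet
topology and the second has the countable family of seminorms
$\sum_{j}\|L_{j}v\|_{C^{N}}$. By the Banach--Steinhaus theorem, there are $C$ and
$N$ such that
\begin{equation}
\Big|\int fv\Big|\leq C\,\|f\|_{C^{N}}\sum_{j}\|L_{j}v\|_{C^{N}}
\qquad(f,v\in\cD_{B}).  \label{apriori}
\end{equation}
Put $w=t+i|z|^{2}$ and $\phi=iw-w^{2}-|s|^{2}$. Then $L_{j}\phi=0$, and
$\operatorname{Re}\phi\leq-|y|^{2}/2$ on $B$. Take $\chi\in\cD_{B}$ equal to $1$
near $0$, and $\psi\in\cD_{B}$ with $\int\psi e^{it}=1$. For $\tau\geq1$ put
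$v=\chi e^{\tau\phi}$ and $f(y)=\tau^{\dim G_{0}}\psi(\tau y)$. As
$\tau\rightarrow\infty$, $\tau\phi(y/\tau)$ tends to $it$ uniformly on $B$, so the
left side of (\ref{apriori}) tends to $1$. The right side tends to $0$, because
$\|f\|_{C^{N}}$ grows polynomially while $L_{j}v=(L_{j}\chi)e^{\tau\phi}$ decays
exponentially in $C^{N}$. This is a contradiction.
\end{proof}

\begin{theorem}
\label{th-real}
Let $G$ be a real, simply connected, nonabelian two-step nilpotent Lie group whose
coadjoint orbits have maximal dimension $2d$. For every nonempty convex open set
$\Omega\subset G$,
\[
\id_{\bA}\cE(\Omega)=\id_{\bA}\cD'(\Omega)=d,\qquad\fd_{\bA}\cE'(\Omega)=d-1.
\]
\end{theorem}

\begin{proof}
The injective dimensions follow from Lemmas~\ref{lem-known}(iii),
\ref{lem-upper}(2) and~\ref{lem-lower}. Lemma~\ref{lem-gap} then gives
$\fd_{\bA}\cE'(\Omega)\geq d-1$.

For the reverse inequality, let $\cO$ be the space of entire functions on
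$\g_{\C}$. The restriction map $\cO\rightarrow\cE(\Omega)$ is $\bB$-linear and has
a dense image. Its transpose gives an exact sequence of right $\bB$-modules
\begin{equation}
0\longrightarrow\cE'(\Omega)\longrightarrow\cO'\longrightarrow
Q\longrightarrow0.  \label{ses}
\end{equation}
The space $\g_{\C}$ underlies both a vector group and the complexification of $G$.
By Theorem~\ref{th-group}, $\cO'$ is flat over $\bS$ and also over $\bA$.

We claim that $Q$ is flat over $\bS$. Let $M$ be the cokernel of $\bullet P$, with
$P\in\bS^{q\times k}$. Then $\Tor_{1}^{\bS}(Q,M)$ is the kernel of
$\cE'(\Omega)\otimes_{\bS}M\rightarrow\cO'\otimes_{\bS}M$. An element of this
kernel is represented by some $\varphi\in\cE'(\Omega)^{1\times k}$ which lies in
$(\cO')^{1\times q}P$. Such a $\varphi$ vanishes on the entire solutions of
$Pu=0$, hence on all smooth solutions on $\Omega$ by Lemma~\ref{lem-known}(iii).
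By the same lemma $P\,\cE(\Omega)^{k}$ is a kernel, so it is closed. Thus
$\varphi\in\cE'(\Omega)^{1\times q}P$ by Lemma~\ref{lem-known}(ii), which proves
the claim.

Lemma~\ref{lem-upper}(1) now gives $\fd_{\bA}Q\leq d$. Since $\cO'$ is flat over
$\bA$, the sequence (\ref{ses}) yields
$\Tor_{j}^{\bA}(\cE'(\Omega),-)=\Tor_{j+1}^{\bA}(Q,-)=0$ for all $j\geq d$.
\end{proof}

\begin{example}
On the real Heisenberg group of dimension $3$ one has $d=1$. So $\cE'(G)$ is flat
over the left-invariant operators, although $\cE(G)$ is not injective. On the
Heisenberg groups of dimension at least $5$, $\cE'(G)$ is not flat.
\end{example}

\section{Concluding remarks}

For a Fr\'{e}chet module, the argument of \cite{Bourles} leaves two possibilities:
its injective dimension equals the flat dimension of its dual, or exceeds it by
one. Both occur for classical spaces, with arbitrarily large dimensions. The first
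is the case of holomorphic functions on connected Stein groups. The second is the
case of smooth functions on real, simply connected, nonabelian two-step groups. So
the loss in the converse statement of \cite{Bourles} cannot be removed, and on the
three-dimensional Heisenberg group it is witnessed by Lewy's equation.

The two-step hypothesis in Theorem~\ref{th-real} is used in both bounds. In
Lemma~\ref{lem-upper} it makes the centre of each fibre act with constant
coefficients, and in Lemma~\ref{lem-lower} it provides a Heisenberg quotient of
dimension $2d+1$. We do not know whether the formulas $\id\cE(G)=d$ and
$\fd\cE'(G)=d-1$ hold for all simply connected nonabelian nilpotent groups.

\end{document}
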